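# INTERFERENCE PRICING IN MIMO COGNITIVE RADIO SYSTEMS BEYOND POSITIVE DEFINITENESS: ARBITRARY PRICE RESPONSES AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the robust MIMO cognitive radio (CR) design of Yang, Song, Scutari and Palomar, secondary users (SUs) play a rate game at given prices, and primary users (PUs) adjust the prices until their interference constraints clear. Best responses solve the game when an interference matrix $\Upsilon$ is a P-matrix, but the guarantee for the price update requires $\Upsilon\succ0$. We show that this gap cannot be closed. Fix any interference matrix that is a P-matrix but not positive semidefinite. Networks with exactly this matrix and enough antennas approximate every continuous map, up to scale and on any compact set of prices, as their constraint violation. With many two-antenna SUs and a triangular $\Upsilon$ arbitrarily close to positive semidefinite, every positive continuous piecewise-affine interference profile on a price cube is realized exactly, after an explicit change of price coordinates. Consequently, clearing $K$ constraints even within a fixed factor can take $2^{\Omega(K)}$ price rounds, or bits of communication, in networks with exponentially many SUs. It is also PPAD-hard with two PUs. The examples have low SNR and need no channel uncertainty.

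***Index Terms*—** Cognitive Radio, MIMO, Interference Pricing, P-Matrix, Lower Bounds.

## 1. INTRODUCTION

Pricing enforces global interference constraints in a CR network with little signaling. Each PU broadcasts one price, the SUs reach a Nash equilibrium (NE), and the price is corrected according to the constraint violation. This scheme was analyzed in [1, 2] for MIMO links with worst-case robust constraints, following the single-antenna design of [3] and the theory of [4]. In [1], the two layers rest on different hypotheses. The SUs' game has a unique NE, reached by best responses, if $\Upsilon$ is a P-matrix [1, Thm. 4]. The prices are shown to converge if $\Upsilon\succ0$ [1, Thm. 6].

P-type conditions are known to differ from monotonicity [5], and a sharp monotonicity threshold has been obtained for congestion games [6]. These results leave open whether a better analysis, or a better price update, would work under the P-property alone. We know of no earlier lower bound for this problem.

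In this paper we give two constructions. The first yields a dichotomy for each individual P-matrix: either it forces the violation map to be monotone, or it allows that map to have any shape. The second makes the secondary network evaluate an arbitrary circuit on the prices. It yields lower bounds for every price update, for protocols with unrestricted messages, and for centralized computation.

The closest precedent is the Sonnenschein–Mantel–Debreu theorem on excess demand (see [7]). It was combined in [8] with the fixed-point lower bound of [9] to rule out fast price adjustment in exchange economies, and we follow that plan. The economic theorem does not apply here. It relies on income effects, whereas SU payoffs are linear in payments, so our constructions must use interference instead. We also borrow the complementarity form of waterfilling [10] and the idea of simulating gates by players [11].

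## 2. SYSTEM MODEL AND PROBLEM FORMULATION

There are $K$ PUs and $Q$ SUs. SU $q$ chooses a covariance $\mathbf Q_q\succeq0$ with $\operatorname{tr}\mathbf Q_q\le P_q$. The channel from transmitter $r$ to receiver $q$ is $\mathbf H_{qr}$, with $\mathbf H_{qq}$ of full column rank. The noise covariance is $\mathbf R_q\succ0$. Put
$$\mathbf X_q=\mathbf R_q+\sum_{r=1}^Q\mathbf H_{qr}\mathbf Q_r\mathbf H_{qr}^H,\qquad \phi_{kq}(\mathbf Q_q)=\max_{\mathbf G\in\mathcal U_{kq}}\operatorname{tr}(\mathbf G\mathbf Q_q\mathbf G^H),$$
where $\mathcal U_{kq}$ is an ellipsoid of radius $\varepsilon_{kq}\ge0$ around a nominal SU-to-PU channel $\hat{\mathbf G}_{kq}$. At prices $\mu\in\mathbb R^K_+$, SU $q$ maximizes its rate minus its payment. Up to a term independent of $\mathbf Q_q$, this is
$$\log\det\mathbf X_q-\sum_k\mu_k\phi_{kq}(\mathbf Q_q).\tag{1}$$

A NE exists by concavity and compactness. When the NE $\mathbf Q^*(\mu)$ is unique, define the *load* and the *violation map* by
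$$\ell_k(\mu)=\frac1{I_k}\sum_q\phi_{kq}(\mathbf Q_q^*(\mu)),\qquad M_k(\mu)=I_k\,(1-\ell_k(\mu)),$$
where $I_k>0$ is the limit of PU $k$. The pricing problem is
$$0\le\mu\perp M(\mu)\ge0,\tag{2}$$
and the update proposed in [1] is
$$\mu^{(n+1)}=[\mu^{(n)}-\gamma^{(n)}M(\mu^{(n)})]^+.\tag{3}$$

**The interference matrix.** Let $\Upsilon=\mathbf I-\Gamma$, where $\Gamma_{qq}=0$ and, for $q\ne r$,
$$\Gamma_{qr}=\|\mathbf H_{qr}\mathbf H_{rr}^\dagger\|^2\,\mathrm{INNR}_{qr},\qquad \mathrm{INNR}_{qr}=\frac{\rho\big(\mathbf R_r+\sum_jP_j\mathbf H_{rj}\mathbf H_{rj}^H\big)}{\lambda_{\min}(\mathbf R_q)}.$$
The formula printed in [1] places the indices differently. This does not affect our constructions, whose direct channels are identities and whose INNR bounds hold for either placement.

Definiteness of $\Upsilon$ refers to the form $w^T\Upsilon w$. The matrix $\Upsilon$ is a P-matrix (all principal minors are positive) if and only if $\Gamma v<v$ for some $v>0$. In that case $\Upsilon^{-1}\ge0$ entrywise [12, Ch. 6].

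The next statement is essentially from [1]. We include a proof to cover the semidefinite case.

**Proposition 1** *If $\Upsilon$ is a P-matrix, the NE is unique and $M$ is Lipschitz. If also $\Upsilon\succeq0$, then $M$ is monotone. If $\Upsilon\succ0$, then $M$ is cocoercive.*

*Proof.* Take NEs $\mathbf Q,\mathbf Q'$ at prices $\mu,\mu'$. Put $\mathbf D_q=\mathbf H_{qq}(\mathbf Q_q-\mathbf Q_q')\mathbf H_{qq}^H$ and $y_q=\|\mathbf X_q^{-1/2}\mathbf D_q\mathbf X_q'^{-1/2}\|_F$. Then
$$y_q(\Upsilon y)_q\le\operatorname{tr}\big(\mathbf X_q^{-1}(\mathbf X_q-\mathbf X_q')\mathbf X_q'^{-1}\mathbf D_q\big)\le\sum_k(\mu_k-\mu_k')\big(\phi_{kq}(\mathbf Q_q')-\phi_{kq}(\mathbf Q_q)\big).\tag{4}$$
The right inequality is the sum of the two optimality conditions of SU $q$. For the left one, write $\mathbf X_q-\mathbf X_q'=\mathbf D_q+\sum_{r\ne q}\mathbf T_{qr}\mathbf D_r\mathbf T_{qr}^H$ with $\mathbf T_{qr}=\mathbf H_{qr}\mathbf H_{rr}^\dagger$. Apply Cauchy–Schwarz together with $\|\mathbf X_q^{-1/2}\mathbf T_{qr}\mathbf X_r^{1/2}\|^2\le\Gamma_{qr}$ and its primed version.

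The differences of $\phi_{kq}$ in (4) are $O(y_q)$. Hence $\Upsilon y\le c\|\mu-\mu'\|\mathbf 1$ for some constant $c$, and $\Upsilon^{-1}\ge0$ gives the first claim. Summing (4) gives $y^T\Upsilon y\le(\mu-\mu')^T(M(\mu)-M(\mu'))$, and the other claims follow. ∎

## 3. A CONVERSE FOR EVERY INTERFERENCE MATRIX

Throughout this section, $\Gamma^\circ\ge0$ is a $Q\times Q$ matrix with zero diagonal, and $\Upsilon^\circ=\mathbf I-\Gamma^\circ$ is a P-matrix that is not positive semidefinite. The smallest example has two SUs, $\Gamma^\circ_{21}=0$ and $\Gamma^\circ_{12}>2$.

**Theorem 2** *Let $\mathcal K\subset\mathbb R_+^K$ be compact, let $f:\mathcal K\to\mathbb R^K$ be continuous, and let $\delta>0$. There are a constant $c>0$ and a network with $Q$ SUs, $K$ PUs, sufficiently many antennas and $\Upsilon=\Upsilon^\circ$, such that*
$$\|c^{-1}M(\mu)-f(\mu)\|<\delta\qquad\text{for all }\mu\in\mathcal K.$$
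*The uncertainty radii may be zero, or any sufficiently small positive numbers.*

We first work in a *linear model*, in which each SU has $N$ carriers. Carrier $i=(q,j)$ has an offset $b_i\in\mathbb R$ and a vector $a_i\in\mathbb R^K$. Let $A$ be the matrix with columns $a_i$. For $q\ne r$, a 0–1 matrix $E_{qr}$, with at most one 1 in each row and column, links carriers of $r$ to carriers of $q$. Put $(Tp)_q=\sum_{r\ne q}\Gamma^\circ_{qr}E_{qr}p_r$, and consider
$$p=[b-A^T\mu-Tp]^+.\tag{5}$$
If $\Gamma^\circ v<v$ with $v>0$, the right side is a contraction in the norm $\max_{q,j}|p_{qj}|/v_q$. Thus (5) has a unique solution $p^\circ(\mu)$, which is Lipschitz in $b$.

**Lemma 3** *Let $h$ be a nonempty finite sum of maps $\mu\mapsto u\,[\theta-a^T\mu]^+$, with $u,a\in\mathbb R^K$ and $\theta\in\mathbb R$. There is a linear model with all $E_{qr}\ne0$ such that $-Ap^\circ(\mu)=h(\mu)+h_0$ on $\mathcal K$, for a constant vector $h_0$.*

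*Proof.* Contributions of unlinked groups of carriers add, so it suffices to treat one term. Choose $m\ne l$ with $g=\Gamma^\circ_{ml}>0$, and put $a'=(a+u)/g$.

The first group has one carrier per SU and a single link, from $l$ to $m$. The carrier of $l$ has offset $\theta$ and vector $a$. The carrier of $m$ has a large offset $\theta'$ and vector $a'$. The others have zero data. On $\mathcal K$,
$$p_l=[\theta-a^T\mu]^+,\qquad p_m=\theta'-a'^T\mu-gp_l.$$
This group contributes
$$u\,[\theta-a^T\mu]^++a'a'^T\mu-\theta'a'\tag{6}$$
to $-Ap^\circ$.

The second group cancels the linear term in (6). Since $\Upsilon^\circ\not\succeq0$, there is $w$ with $w^T\Upsilon^\circ w=-1/2$. Give each SU two carriers $(q,\pm)$, and link $(r,\pm)$ to $(q,\mp)$ for all $r\ne q$. Set
$$a_{q,\pm}=\pm(\Upsilon^\circ w)_q\,a',\qquad b_{q,\pm}=L\Big(1+\sum_r\Gamma^\circ_{qr}\Big).$$
For large $L$, the powers $p_{q,\pm}=L\mp w_q\,a'^T\mu$ are positive on $\mathcal K$, and substitution shows that they solve (5). They contribute $2(w^T\Upsilon^\circ w)\,a'a'^T\mu=-a'a'^T\mu$. ∎

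*Proof of Theorem 2.* The sums in Lemma 3 are uniformly dense in the continuous maps on $\mathcal K$ [13]. Choose $h$ within $\delta/2$ of $f$, and take its linear model. Call its carriers *working*. Give each SU $n$ further *spare* carriers, with $b_i=1$, $a_i=0$ and no links.

*The network.* Use one antenna per carrier. Fix $\kappa>\max_{i,k}|a_{ik}|$. For small $s>0$, set $\varepsilon_{kq}=0$ and
$$\mathbf H_{qq}=\mathbf I,\quad \mathbf H_{qr}=\sqrt{g_{qr}}\,E_{qr},\quad \mathbf R_q=\mathbf I-s\operatorname{diag}(b_i),\quad P_q=ns,\quad \hat{\mathbf G}_{kq}=\operatorname{diag}\big(\sqrt{s(\kappa+a_{ik})}\big),$$
where $i$ runs over the carriers of $q$.

For fixed $n$, every INNR tends to 1 as $s\to0$, uniformly on the box $0\le g_{qr}\le2\Gamma^\circ_{qr}$. For small $s$, the continuous map $(g_{qr})\mapsto(\Gamma^\circ_{qr}/\mathrm{INNR}_{qr})$ therefore sends this box to itself. Take a fixed point. Then $\Upsilon=\Upsilon^\circ$ exactly, and $g_{qr}\to\Gamma^\circ_{qr}$ as $s\to0$.

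*Its equilibrium.* By Hadamard's inequality, best responses to diagonal covariances are diagonal. Hence there is a diagonal NE, and it is the only NE by Proposition 1. Write it as $\mathbf Q_q=s\operatorname{diag}(p_q)$. The derivative of (1) with respect to the power on carrier $i$ is
$$1-s\kappa\mathbf 1^T\mu-s\big[(p+Tp-b+A^T\mu)_i-e_i\big],$$
where, for fixed $n$, $e_i\to0$ as $s\to0$, uniformly over feasible $p$ and $\mu\in\mathcal K$.

Take $s$ so small that these derivatives are positive and $|e_i|\le1/n$. Then every budget is exhausted. After an affine change of the budget multiplier, the optimality conditions become
$$p_i=\big[(b-A^T\mu-Tp)_i-\lambda_q+e_i\big]^+,\qquad \sum_jp_{qj}=n.\tag{7}$$

A spare carrier has $p_i=[1-\lambda_q+e_i]^+$. The spare powers of SU $q$ sum to at most $n$, so $\lambda_q\ge-1/n$. By (7) and $Tp\ge0$, its working powers then sum to at most a constant $S$ independent of $n$. For $n>S$, some spare carrier has $p_i\ge1-S/n>0$, so $\lambda_q\le(S+1)/n$.

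The working powers thus solve (5) with $b$ perturbed by $O(1/n)$. They equal $p^\circ(\mu)+O(1/n)$, uniformly on $\mathcal K$.

*Its violation map.* PU $k$ receives interference $s^2(\kappa Qn+(Ap)_k)$. Set $I_k=s^2(\kappa Qn-h_{0k})$, which is positive for large $n$. Then $s^{-2}M=h+O(1/n)$, which proves the claim with $c=s^2$.

Finally, the radii do not enter $\Upsilon$. As they tend to zero, the functions $\phi_{kq}$ converge uniformly on the strategy sets. By compactness and uniqueness of the NE, $M$ converges uniformly on $\mathcal K$. ∎

**Corollary 4** *There is a network with $\Upsilon=\Upsilon^\circ$ and two PUs in which, from an open set of initial prices, update (3) stays bounded away from all solutions of (2) for every sequence of sufficiently small stepsizes.*

*Proof.* Put $x=\mu-(3,3)$. Apply Theorem 2 with
$$\mathcal K=\{1/2\le\|x\|\le2\},\qquad f=(\|x\|^2-1)x+(-x_2,x_1),\qquad\delta=1/4.$$
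On $\mathcal K$ the prices are positive and $\|f\|\ge1/2$, so $\mathcal K$ contains no solution. Moreover, $x^TM<0$ near the inner circle and $x^TM>0$ near the outer one. Sufficiently small steps therefore leave $\mathcal K$ invariant. ∎

**On the scale factor.** In Theorem 2, $c$ is small compared with the limits $I_k$, and $M$ is controlled only on $\mathcal K$. One might still hope to clear the constraints approximately. The next construction controls the load at full scale and at all prices.

## 4. EXACT REALIZATION NEAR THE BOUNDARY

**Definition 5** *For $0<\eta\le1$, an $\eta$-network has two-antenna SUs, single-antenna PUs, zero uncertainty radii, and a strictly triangular $\Gamma$ whose row and column sums are at most $1+\eta$.*

In an $\eta$-network, every principal minor of $\Upsilon$ equals 1, and simultaneous best responses reach the NE in at most $Q$ iterations. Also $\|\Gamma\|\le1+\eta$, so $\Upsilon+\eta\mathbf I\succeq0$. Row and column sums below 1 would give $\Upsilon\succ0$.

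Let $\operatorname{sat}$ denote projection onto $[-1,1]$. A *circuit* is a sequence of gates, each applying $\operatorname{sat}$ to an affine function of the inputs and earlier gates. Its outputs are affine functions of the inputs and gates.

Every continuous piecewise-affine function on a cube is a maximum of minima of affine functions [14]. It therefore has a circuit: scale all intermediate values into $[-1,1]$ and use
$$\max(x,y)=y+1+\operatorname{sat}(x-y-1).\tag{8}$$

**Theorem 6** *Let $0<\eta\le1$ and $B\ge1$, and let $F:[0,1]^K\to[1/B,B]^K$ be continuous and piecewise affine. Put $\tau=\eta/(30B^2)$, and define $z_k\in[0,1/\tau)$ and $\bar z_k$ by*
$$\mu_k=\frac{z_k}{1-\tau^2z_k^2},\qquad\bar z_k=\min(z_k,1).\tag{9}$$
*There is an $\eta$-network such that, for all $\mu\ge0$,*
$$\ell_k(\mu)=\big[F_k(\bar z)-[z_k-1]^+/B\big]^+.\tag{10}$$
*In particular, $\ell(\mu)=F(z)$ for $z\in[0,1]^K$. The limits $I_k$ are equal and depend only on $\eta$ and $B$. For fixed rational $\eta$ and $B$, the network's power gains and other data are computable in polynomial time from a rational circuit for $F$.*

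*Proof.* Put $g=1+\eta/2$, $s=\eta/30$ and $\beta=B^{-2}$, so that $\tau=s\beta$.

*Step 1: one SU is one gate.* Every SU has $\mathbf H_{qq}=\mathbf I$ and budget $2s$. It is assigned a bias $b_q\in[-1,1]$ and real weights $\omega_{qr}$, for $r<q$, with $\sum_r|\omega_{qr}|\le g$.

If $\omega_{qr}\le0$, let $\mathbf H_{qr}=\sqrt{|\omega_{qr}|}\,\mathbf I$. If $\omega_{qr}>0$, let $\mathbf H_{qr}$ be $\sqrt{\omega_{qr}}$ times the matrix that exchanges the two antennas. The noise covariance is
$$\mathbf R_q=\Big(1-s-s\sum_r|\omega_{qr}|\Big)\mathbf I-s\operatorname{diag}(b_q,-b_q).$$
An SU is either *free*, with all PU channels zero, or *attached* to one PU $k$, through $\hat{\mathbf G}_{kq}=(\sqrt{2\tau},\,0)$.

By induction on $q$, the equilibrium covariances are diagonal. Budgets are exhausted because the second antenna is never charged. Thus $\mathbf Q_q=s\operatorname{diag}(1+\xi_q,1-\xi_q)$ for a *state* $\xi_q\in[-1,1]$. With $u_q=b_q+\sum_r\omega_{qr}\xi_r$, substitution gives
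$$\mathbf X_q=\operatorname{diag}\big(1+s(\xi_q-u_q),\,1-s(\xi_q-u_q)\big).$$
An attached SU therefore maximizes the concave function
$$\log\big(1-s^2(u_q-\xi_q)^2\big)-2\tau s\mu_k\xi_q.$$
By (9), its derivative vanishes at $u_q-\xi_q=\beta z_k$. Hence
$$\xi_q=\operatorname{sat}(u_q)\ \text{ if $q$ is free},\qquad\xi_q=\operatorname{sat}(u_q-\beta z_k)\ \text{ if $q$ is attached to PU }k.\tag{11}$$

*Step 2: reading the prices.* Attach to each PU a *sensor*, with bias $\beta-1$ and no incoming links. By (11), its state satisfies
$$1+\xi=\beta(1-\bar z_k).\tag{12}$$
Thus $\bar z$ is an affine function of the sensor states.

*Step 3: evaluating the circuit.* Rewrite the circuit for $F(\bar z)$ with the sensor states as inputs. Append $K$ final gates with arguments
$$t_k=-1+F_k(\bar z)/B-\beta+2\beta\bar z_k.$$
Since $F_k/B\in[\beta,1]$, we have $t_k\in[-1,1]$.

Let $W$ be the sum of the absolute values of all coefficients, including constants, in all gates. Choose $n\ge1$ with $g^n\ge W$. Replace each gate $\operatorname{sat}(t)$ by a chain of $n+1$ SUs. The first SU has the coefficients of $t$, multiplied by $g^{-n}$, as its bias and weights. Each later SU has zero bias and a single link, of weight $g$, from its predecessor.

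Since $\operatorname{sat}(g\operatorname{sat}(x))=\operatorname{sat}(gx)$, a chain of free SUs ends in state $\operatorname{sat}(t)$. Later gates read this last state. The absolute weights entering any SU sum to at most $g$, and so do those leaving it.

*Step 4: producing the load.* All chain SUs are free except the last SU of final gate $k$, which is attached to PU $k$. Its input is $g\operatorname{sat}(t_k/g)=t_k$, so its state satisfies
$$1+\xi=[1+t_k-\beta z_k]^+.\tag{13}$$
The interference at PU $k$ is $2\tau s$ times the sum of (12) and (13). This sum equals $F_k(\bar z)/B$ if $z_k\le1$, and $[F_k(\bar z)/B-\beta(z_k-1)]^+$ otherwise. Setting $I_k=2\tau s/B$ gives (10).

*Step 5: the interference matrix.* Since $g\le3/2$, all noise eigenvalues lie in $[1-3.5s,1]$. Therefore
$$\mathrm{INNR}_{qr}\le\frac{1+5s}{1-3.5s}\le1+\frac\eta3.$$
The matrix $\Gamma_{qr}=|\omega_{qr}|\,\mathrm{INNR}_{qr}$ is strictly triangular. Its row and column sums are at most $(1+\eta/2)(1+\eta/3)\le1+\eta$. Finally, $n=O(\eta^{-1}\log(2+W))$ suffices, so the construction takes polynomial time. ∎

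## 5. LOWER BOUNDS FOR DISTRIBUTED ALGORITHMS

Our bounds hold even for a loose notion of solution.

**Definition 7** *For $C\ge1$, a price $\mu\ge0$ is $C$-clearing if $\ell_k(\mu)\le C$ for every $k$, and $\ell_k(\mu)\ge1/C$ whenever $\mu_k>0$. A family of networks is well scaled if the limits $I_k$ of each network are equal, all solutions of (2) lie in $[0,2]^K$, and the Lipschitz constant of $\ell$ is bounded by a polynomial in $K$.*

The case $C=1$ is problem (2), and $C=1000$ allows an error of 30 dB in either direction. Good scaling excludes lower bounds caused merely by huge prices or very steep responses.

We use three published results. An *$\alpha$-fixed point* of $f$ is a point $x$ with $\|f(x)-x\|_\infty\le\alpha$. In (A) and (B), $\alpha_0\in(0,1]$ is an absolute constant, and all maps send $[0,1]^K$ to itself with Lipschitz constant $O(K)$ in the maximum norm. The cited theorems hold with smaller Lipschitz constants.

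- **(A)** A randomized algorithm that finds an $\alpha_0$-fixed point of $f$ with probability at least $2/3$ needs $2^{\Omega(K)}$ evaluations of $f$ in the worst case [15]. The deterministic case is due to [9].
- **(B)** Two parties holding $f_1$ and $f_2$ need $2^{\Omega(K)}$ bits of communication in the worst case to find an $\alpha_0$-fixed point of $f_2\circ f_1$ with probability at least $2/3$ [16].
- **(C)** Let $f:[0,1]^2\to[0,1]^2$ be given by a circuit of additions, maxima, rational constants and multiplications by rational constants. Finding an $\alpha$-fixed point, with $\alpha$ given in binary, is PPAD-hard. Hardness of the exact problem is proved in [17], and the exact problem reduces to the approximate one [18].

**Theorem 8** *Fix rational $\eta\in(0,1]$ and $C\ge1$. The following hold for $\eta$-networks.*

1. *Consider any randomized rule that announces prices adaptively and observes $M(\mu)$ exactly. To find a $C$-clearing price with probability at least $2/3$, it needs $2^{\Omega(K)}$ rounds in the worst case, even if it knows the limits $I_k$.*
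2. *Suppose the SUs are divided between two operators, each knowing the noise and channels at its own receivers. Any protocol by which they agree on a $C$-clearing price with probability at least $2/3$ exchanges $2^{\Omega(K)}$ bits in the worst case.*
3. *Given the whole network, finding a $C$-clearing price is PPAD-hard, even for $K=2$.*

*The hard families in 1 and 2 are well scaled and have exponentially many SUs.*

*Proof.* *The reduction.* Let $f:[0,1]^K\to[0,1]^K$ be continuous and piecewise affine, and let $0<\alpha\le1$. For $z\in[0,1]^K$, let $x(z)$ be the projection of $3z-\mathbf 1$ onto $[0,1]^K$, and put
$$e(z)=f(x(z))-(3z-\mathbf 1).$$
Let $F_k(z)$ be the projection of $1+Ce_k(z)/\alpha$ onto $[1/(2C),2C]$. Apply Theorem 6 with $B=2C$, and let $\mu$ be $C$-clearing.

If $z_k=0$, then $e_k(\bar z)\ge1$ and $\ell_k>C$, which is excluded. If $z_k\ge1$, then $e_k(\bar z)\le-1$, so $\ell_k\le1/(2C)$ at a positive price. This is also excluded. Thus $z\in(0,1)^K$, and in particular $\mu\in(0,2)^K$.

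It follows that $F_k(z)=\ell_k(\mu)\in[1/C,C]$ for every $k$, so $|e_k(z)|<\alpha$. Since $f_k\in[0,1]$ and projection is nonexpansive,
$$\|f(x(z))-x(z)\|_\infty<\alpha.\tag{14}$$

*Part 1.* Given $f$ as in (A), let $\tilde f=\sum_vf(v)h_v$ be its interpolant on the Kuhn triangulation of a grid of mesh $\Delta$. Here $v$ ranges over the grid points and
$$h_v(x)=\big[1-\max(0,t_1,\dots,t_K)+\min(0,t_1,\dots,t_K)\big]^+,\qquad t=(x-v)/\Delta.$$
For a suitable inverse-polynomial $\Delta$, the interpolant is within $\alpha_0/2$ of $f$. Its partial derivatives are difference quotients of $f$, so its Lipschitz constant is $O(K^2)$.

Apply the reduction to $\tilde f$ with $\alpha=\alpha_0/2$. The map $\mu_k\mapsto z_k$ is 1-Lipschitz, so the resulting family is well scaled. By (10), each value of $M$ is determined by one value of $\tilde f$, and hence by at most $K+1$ values of $f$. By (14), a rule using $m$ rounds finds an $\alpha_0$-fixed point of $f$ with at most $(K+1)m$ evaluations. Now apply (A).

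*Part 2.* Interpolate $f_1$ and $f_2$ in the same way, with an inverse-polynomial mesh such that $\tilde f_2\circ\tilde f_1$ is within $\alpha_0/2$ of $f_2\circ f_1$. Apply the reduction to this composition.

The layout of the circuit is independent of $f_1$ and $f_2$. Only the coefficients $f_i(v)\in[0,1]^K$ vary, so the chain length can be fixed in advance. Give operator $i$ the chains that compute the sums $\sum_vf_i(v)h_v$, and divide the other SUs arbitrarily. Party $i$ can then form the data of operator $i$ without communication. By (14), a protocol for the operators solves the problem in (B).

*Part 3.* The intermediate values of a circuit in (C) are at most exponential in its description length. Scaling and (8) convert it to a circuit of our type in polynomial time. Apply the reduction with accuracy $\alpha/2$.

From a $C$-clearing price, recover $z_k=2\mu_k/(1+\sqrt{1+4\tau^2\mu_k^2})$. The Lipschitz constant of $f$ is also at most exponential. By (14), polynomially many bits of $z$ therefore give an $\alpha$-fixed point. ∎

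**On the sharpness of the threshold.** Part 1 fails for well-scaled networks whose P-matrix satisfies $\Upsilon\succeq0$, for every fixed $C>1$. By Proposition 1, $m=\mathbf 1-\ell$ is then monotone. Let $L$ be a polynomial bound on its Euclidean Lipschitz constant, and run the extragradient method from the origin:
$$\bar\mu=[\mu-m(\mu)/(2L)]^+,\qquad\mu\leftarrow[\mu-m(\bar\mu)/(2L)]^+.$$
Each step reduces the squared distance to a solution by at least $\frac34\|\mu-\bar\mu\|^2$ [19, Ch. 12]. After polynomially many steps, some iterate satisfies $3L\|\mu-\bar\mu\|\le1-1/C$. The vector $m(\mu)-2L(\mu-\bar\mu)$ is nonnegative, complementary to $\bar\mu$, and within $3L\|\mu-\bar\mu\|$ of $m(\bar\mu)$. Hence $\bar\mu$ is $C$-clearing. The number of rounds thus jumps from polynomial at $\Upsilon\succeq0$ to exponential at $\Upsilon+\eta\mathbf I\succeq0$, for every $\eta>0$.

**On user-dependent prices.** The obstruction comes from charging all SUs the same prices. If $\Upsilon$ is a P-matrix, then $D\Upsilon\succ0$ for some positive diagonal $D=\operatorname{diag}(d_q)$ [12, Ch. 6]. Charge SU $q$ the prices $\mu/d_q$. Multiplying (4) by $d_q$ and summing shows that the resulting violation map is cocoercive. Its clearing prices give a normalized equilibrium in the sense of Rosen [20], which in general differs from the common-price equilibria defined by (2).

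## 6. NUMERICAL EXAMPLE

The mechanism behind Theorem 2 can be checked by hand. Take one PU and two single-antenna SUs, with unit direct and SU-to-PU gains. Let the noise powers be $1$ and $1.03$, and the budgets $0.05$ and $0.01$. The only cross link has power gain 3, from SU 2 to SU 1, so $\Upsilon$ is triangular.

With $t=1/\mu-1$, the NE is
$$p_2=\min\{[t-0.03]^+,\,0.01\},\qquad p_1=\min\{[t-3p_2]^+,\,0.05\}.$$
The interference $p_1+p_2$ equals $t$ on $[0,0.03]$, then $0.06-t$ on $[0.03,0.04]$, and then $t-0.02$ on $[0.04,0.08]$. On the middle interval, a higher price increases the interference: SU 2 backs off, and SU 1 more than replaces it. For $I_1=0.025$, problem (2) has the three solutions $1/1.025$, $1/1.035$ and $1/1.045$, although the NE is unique at every price.

## 7. CONCLUSIONS

Among P-matrices, $\Upsilon\succeq0$ is exactly the condition on $\Upsilon$ that forces a monotone violation map. For every other P-matrix, that map can approximate any continuous map up to scale, and the projection update can fail with arbitrarily small stepsizes. Arbitrarily close to the boundary, constant-factor clearing can require exponentially many rounds in the number of PUs, and it is PPAD-hard with two PUs.

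These are worst-case statements obtained at low SNR. The complexity bounds use triangular networks with many SUs, and we have not proved them for each fixed matrix $\Upsilon^\circ$. A convergence guarantee beyond the semidefinite case must use more information about the network than $\Upsilon$ contains, or change the pricing model.
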